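# Bin Packing in Unit Squares: A Short Analysis of the Pivot Heuristic

Claude

*Autonomous unpublished manuscript*

Weighted points in the plane are to be packed into bins of unit capacity, and the points of each bin must fit in an axis-parallel unit square. Chandra, Hirschberg and Wong proposed a heuristic that cuts the point set into cells and packs each cell separately, and they placed its worst-case ratio between 3.75 and 3.8. We give a simpler proof of both bounds. The upper bound follows from one inclusion-exclusion count, and the lower bound from an example on a lattice. A short additional argument shows that the ratio is exactly 3.75. The packing of a cell is arbitrary provided that no two of its bins can be merged, a condition that the original analysis also needs.

---

IN ORDINARY bin packing, a list of weights is divided into as few groups as possible, each of total weight at most 1. Chandra, Hirschberg and Wong [3] added a geometric condition to model the assignment of terminals to processors, where terminals that share a processor should be close together. An instance is a finite set of points in the plane with weights in $(0,1)$. It is to be partitioned into the fewest possible *bins*, where

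(i) each bin lies in a closed axis-parallel unit square, and

(ii) each bin has total weight at most 1.

Let $\theta$ be the minimum number of bins, and let $H$ be the number used by the heuristic of [3], which is described in Section 1. Let $\tau$ be the supremum of $H/\theta$ over all instances and all choices that the heuristic leaves open. The main result of [3], Theorems 1 and 2 there, is

$$3.75\le\tau\le3.8 .$$

We know of no other proof of this result. The strategy of covering first and packing afterwards has since been studied for general set systems [2], and the cost of packing prescribed clusters separately is studied in [1, 4]. Those papers concern other packing rules, and we use none of their results.

The upper bound in [3] classifies both the cells and their pivots by weight, and then counts the light pivots that are far from every heavy cell. The resulting estimate splits into two cases, each requiring the solution of a system of linear inequalities. We count the bins of an optimal packing instead. This removes the classification of pivots, the case split and both linear programs.

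The lower bound in [3] chains together copies of a configuration of nine point sets, whose positions are given by a drawing. We use one type of group and put all pivots on a lattice, so that the run of the heuristic can be checked in a few lines.

Three ideas are taken from [3]: the distinction between light and heavy cells, Lemma 1 below, and the use of a chain with geometrically scaled weights. Everything needed is proved here.

Sections 1 and 2 contain the whole proof of the theorem. Section 3 goes further and shows that $\tau=3.75$. Section 4 discusses the two generalizations considered in [3].

## 1. THE HEURISTIC

Distances are measured in the maximum norm, so a finite set fits in a unit square exactly when its diameter is at most 1. For a point $a$, put $R(a)=a+[-1,1]\times[-1,0]$.

(i) Choose the highest remaining point $a$, taking the leftmost in case of a tie. Call it a *pivot*.

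(ii) Remove the remaining points that lie in $R(a)$. Those strictly to the right of $a$ form its *right cell*, which may be empty. The others, including $a$, form its *left cell*. Return to (i) if any point remains.

(iii) Pack each cell separately, in any way such that every two of its bins have total weight greater than 1.

The cells are the point sets of the "resultant figures" of [3]. Rule (iii) is rule (iii′) of [3] for scalar weights. Section 1 of [3] words the rule more loosely, but the bound 3.8 is false under that wording; see the remark after Theorem 2.

## 2. ANALYSIS OF THE HEURISTIC

When a pivot is chosen, no remaining point is higher, so every remaining point within distance 1 of it is removed. In particular, *a unit square contains at most one pivot*, and so does a bin.

**LEMMA 1.** *Apart from its own pivot, a cell has at most four pivots within distance 1 of it.*

*Proof.* Put the pivot $a$ of the cell at the origin. Suppose that the cell lies in $[0,1]\times[-1,0]$; a left cell is treated symmetrically. A pivot higher than $a$ was chosen earlier and left no point within distance 1 of itself. Hence the pivots in question lie in $[-1,2]\times[-2,0]$. This rectangle consists of six unit squares, and two of them already contain $a$. ∎

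Call a cell *heavy* if the heuristic gives it $h\ge2$ bins. Arrange these bins in a cycle and add the inequalities of rule (iii) for the $h$ consecutive pairs. If the cell has weight $w$, this gives the familiar bound

$$h<2w. \tag{1}$$

**THEOREM 1.** $\tau\le3.8$.

*Proof.* Suppose there are $p$ pivots and $c$ heavy cells. Fix an optimal packing, and let $t$ be the number of its bins that meet a heavy cell. The heavy cells have total weight at most $t$, and each of the other $2p-c$ cells uses at most one bin. By (1),

$$H\le 2p-c+2t.$$

Of the $\theta$ optimal bins, $p$ contain a pivot and $t$ meet a heavy cell. By Lemma 1, at most $5c$ do both. Thus $p$, $t$ and $p+t-5c$ are all at most $\theta$, and

$$5H\le 9p+9t+(p+t-5c)\le19\,\theta. \qquad∎$$

**THEOREM 2.** $\tau\ge3.75$.

*Proof.* Let $L$ be the lattice generated by $(1.2,0)$ and $(0.6,-1.2)$, and put $U(z)=z+(0,1)\times(-1,0)$. Consider any instance consisting of a finite set $Z\subset L$ and further points in the squares $U(z)$, $z\in Z$. Its first pivot is a point $z\in Z$. Every other point of $Z$ is at least 1.2 lower or at least 1.2 farther right, so exactly $z$ and the points in $U(z)$ are removed. By induction, *the pivots are the points $z\in Z$, the left cell of $z$ is $\{z\}$, and its right cell consists of the points in $U(z)$.*

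Now let

$$v=(1.8,-1.2),\qquad Q=\{(1.2,0),\ (-0.6,-1.2),\ (0.6,-1.2),\ v\}\subset L .$$

Fix $k\ge1$. For $1\le j\le k$ and $q\in Q$, form a group $B(j,q)$ consisting of

- the point $jv+q$ and eight points of $U(jv+q)$, each of the nine having weight $2\cdot10^{-j-1}$;
- two points of $U(jv)$, each of weight $\frac12-10^{-j}$.

The group weighs less than 1. Since $q\in(-1,2)\times(-2,1)$, some point of $U(jv)$ is at distance less than 1 from $jv+q$. Place the two points close enough to it, and the eight points close enough to $jv+q$, that the group has diameter less than 1. The instance consists of these $4k$ groups and the point $v$, with weight $\frac12$. Each group is a bin, so $\theta\le4k+1$.

The lattice points used are $v$ and the points $jv+q$. They are distinct, because $Q$ contains none of $0,-v,-2v,\dots$, and no two members of $Q$ differ by an integer multiple of $v$. There are therefore $4k+1$ pivots and $8k+2$ cells, all nonempty.

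For $2\le j\le k$, the right cell of $jv$ consists of eight points of weight $\frac12-10^{-j}$ from the groups $B(j,q)$ and eight points of weight $2\cdot10^{-j}$ from $B(j-1,v)$. Pairing large points with small ones gives eight bins, each of weight greater than $\frac12$, which rule (iii) permits. With this choice,

$$\frac H\theta\ \ge\ \frac{(8k+2)+7(k-1)}{4k+1}=\frac{15k-5}{4k+1},$$

which tends to $15/4$. ∎

This completes the proof that $3.75\le\tau\le3.8$.

*Remark.* The rule printed in Section 1 of [3] asks only that each cell have at most one bin of weight at most $\frac12$. To see that this is too weak, use nine points of $U(jv+q)$ instead of eight in every group. Each group then weighs exactly 1. For $2\le j\le k$, the weaker rule lets the extra point in the right cell of $jv$ occupy a ninth bin, and the ratio tends to 4. The theorem of [3] must therefore be read with a stronger rule, and (iii) is the one that its authors state in their Section 4.

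## 3. THE EXACT RATIO

The proof of Theorem 1 did not use the strictness of (1). We exploit it by making a similar count in each component of a graph and then rounding. (An auxiliary graph is also used to compare two packings in [1].)

**THEOREM 3.** *If the heuristic chooses $p$ pivots, then $4H\le14\theta+p$. Consequently $\tau=3.75$.*

*Proof.* Fix an optimal packing, and call its $\theta-p$ bins without a pivot *free*. Join distinct pivots $a$ and $b$ by an edge whenever the optimal bin containing $b$ meets a heavy cell of $a$.

Let $K$ be a connected component with $p_K$ pivots. Suppose that the cells of these pivots use $H_K$ bins, that $c_K$ of the cells are heavy, and that the cells contribute total weight $f_K$ to free bins. By Lemma 1, each heavy cell gives rise to at most four edges. Since $K$ is connected,

$$p_K-1\le4c_K. \tag{2}$$

A point in a heavy cell of $K$ lies either in a free bin or in the optimal bin of a pivot of $K$. These heavy cells therefore weigh at most $p_K+f_K$ in total, and

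$$H_K<2p_K-c_K+2(p_K+f_K). \tag{3}$$

The inequality is strict by (1) if $c_K>0$, and because $p_K>0$ otherwise. Together, (2) and (3) give $4H_K-15p_K<8f_K+1$. The left side is an integer, so

$$4H_K-15p_K\le\lceil8f_K\rceil. \tag{4}$$

The numbers $f_K$ sum to at most $\theta-p$. Moreover, at most $6(\theta-p)$ of them are nonzero. Indeed, a bin lying in $u+[0,1]^2$ can meet $R(a)$ only if $a\in u+[-1,2]\times[0,2]$, and this rectangle contains at most six pivots. Summing (4) over the components gives

$$4H-15p\le8(\theta-p)+6(\theta-p),$$

which is the stated inequality. Since $p\le\theta$, we have $\tau\le15/4$, and Theorem 2 gives equality. ∎

## 4. OTHER FIGURES AND VECTOR WEIGHTS

Section 3 of [3] replaces the square by a bounded convex figure $G$. Each pivot now has $\alpha$ cells, one of which contains it. Cells are packed by rule (iii), and an empty cell may be charged one bin. Let $\gamma$ be the largest number of pivots in a copy of $G$. Let $\beta$ be the largest number of pivots, other than a cell's own, that each share a copy of $G$ with some point of that cell. The count used for Theorem 1 also proves the general upper bound of [3] on the corresponding ratio $\tau(G)$.

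**THEOREM 1′.** *If $\beta$ and $\gamma$ are finite, then $\tau(G)\le2+\alpha\gamma-\gamma/(\beta+1)$.*

Section 4 of [3] keeps the unit square but allows weights with $s$ components, again requiring that no two bins of a cell can be merged. It states the upper bound $s+2.8$. That extension does not hold for all $s$.

**PROPOSITION 1.** *For $s=3$, the worst-case ratio of the vector heuristic is at least 6.*

Both proofs are in the appendix.

## 5. CONCLUDING REMARKS

The bound 3.8 rests on a single observation: each heavy cell meets at most five optimal bins that contain a pivot. Connectedness and rounding lower the bound to the true value 3.75. The matching examples, like those of [3], use the freedom in rule (iii). They do not determine the ratio when cells are packed by first-fit decreasing or optimally, although Theorem 3 gives an upper bound in both cases. We also leave open the exact ratio for vector weights.

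## APPENDIX

*Proof of Theorem 1′.* Define $p$, $c$ and $t$ as in Theorem 1, and put $b=\beta+1$. As before, $H\le\alpha p-c+2t$. The $t$ optimal bins that meet heavy cells contain at most $bc$ pivots altogether, so $p\le bc+\gamma(\theta-t)$. Eliminating $c$ gives

$$H\le\Big(\alpha-\frac1b\Big)p+\Big(2-\frac\gamma b\Big)t+\frac\gamma b\,\theta .$$

Every pivot belongs to one of its own cells, so $\gamma\le b$. Hence the coefficients of $p$ and $t$ are nonnegative. Substituting $p\le\gamma\theta$ and $t\le\theta$ finishes the proof. ∎

*Proof of Proposition 1.* Let $N$ be a positive integer, let $\epsilon=1/(8N)$, and let $e_1,e_2,e_3$ be the unit vectors. Put points of weight $(\epsilon,\epsilon,\epsilon)$ at $(0,0)$ and $(0,-1.2)$. Put three clusters very close to $(-0.2,-0.8)$, $(0.2,-0.8)$ and $(0.2,-1.4)$. The $i$th cluster has $2N$ large points of weight $(\frac12-\epsilon)e_i$ and $2N$ small points of weight $2\epsilon e_i$.

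The first two points are the pivots, and the clusters fall in three different cells. The heuristic may pair large points with small ones in each cluster, adding $(0,0)$ to one pair of the first cluster. Then $H\ge6N$.

All three clusters lie in one unit square. The large points therefore fit in $N$ bins, each taking two points from every cluster, and the small points fit in one more bin. With a bin for each pivot, $\theta\le N+3$. Now let $N\to\infty$. All weight inequalities used are strict, so the zero components can be replaced by small positive numbers. ∎

The step of [3] that fails in this example is its inequality (10). Different cells can be limited by different components of the weight, so lower bounds for the individual cells cannot be added.
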